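\documentclass{article}
\usepackage{mathpazo}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\WC}{\mathcal{N}}
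\allowdisplaybreaks

\title{\textsf{The Chambolle-Pock algorithm for convex feasibility\\
under Slater's condition:\\
the exact exponent of the worst-case termination time}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the problem of finding $x\in U$ with $Lx\in V$, where $U$ and $V$ are
closed convex sets in Hilbert spaces, $L$ is continuous and linear, and $LU$
meets the interior of $V$. Bauschke, Moursi, and Singh showed that the fixed
points of the Chambolle-Pock operator are then the pairs $(z,0)$ with $z$
feasible. We study how long the iteration takes to reach this set exactly. For
step sizes with $\ell:=\sqrt{\sigma\tau}\,\|L\|\in\left]0,1\right[$ fixed, the
worst-case number of iterations over all dimensions is
$\kappa^{\pi/\arccos\ell+o(1)}$ as $\kappa\to+\infty$, where $\kappa$ is the
scaled ratio of the initial distance from a Slater point to the margin at that
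point. The exponent increases from $2$ to $+\infty$ with $\ell$. The lower bound
holds already for two polyhedra and $L=\Id$. At $\ell=1$, which includes the
Douglas-Rachford algorithm, there is no bound in terms of $\kappa$ alone.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{equation}
\text{$L\colon X\to Y$ is a nonzero continuous linear operator between real Hilbert spaces,}
\end{equation}
and that
\begin{equation}
\text{$U\subseteq X$ and $V\subseteq Y$ are closed and convex.}
\end{equation}
We consider the \emph{split feasibility problem}
\begin{equation}\label{e:prob}
\text{Find a point in } Z:=U\cap L^{-1}(V)
\end{equation}
under \emph{Slater's condition}: there are $\bar x\in X$ and $\rho>0$ such that
\begin{equation}\label{e:slater}
\bar x\in U\quad\text{and}\quad \{v\in Y\mid \|v-L\bar x\|\le\rho\}\subseteq V.
\end{equation}
Problem \eqref{e:prob} is the inclusion $0\in N_Ux+L^*N_VLx$. Given
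$(x_0,y_0)\in X\times Y$, the \emph{Chambolle-Pock algorithm} \cite{CP} for this
inclusion reads
\begin{equation}\label{e:CP}
x_{n+1}=P_U(x_n-\sigma L^*y_n),\qquad
y_{n+1}=\tau(\Id-P_V)\big(\tau^{-1}y_n+L(2x_{n+1}-x_n)\big),
\end{equation}
where the step sizes $\sigma,\tau>0$ satisfy
\begin{equation}
\ell:=\sqrt{\sigma\tau}\,\|L\|\le 1.
\end{equation}

Bauschke, Moursi, and Singh proved that the fixed points of \eqref{e:CP} form
the rectangle $Z\times K$, where $K$ is the set of dual solutions, and that
\eqref{e:slater} forces $K=\{0\}$
\cite[Corollary~5.3, Proposition~7.1, and Theorem~9.1]{BMS}. This description is
the same for all $\ell\le1$. We ask how far it can be strengthened to a
statement about the iterates, namely to a bound on the \emph{termination time}
\begin{equation}
\nu:=\inf\{n\ge0\mid (x_n,y_n)\in Z\times\{0\}\}.
\end{equation}
For $\kappa\ge1$, call an instance \emph{$\kappa$-conditioned} if
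\eqref{e:slater} holds with
\begin{equation}\label{e:kappa}
\|L\|\,\big(\|x_0-\bar x\|^2+\tfrac{\sigma}{\tau}\|y_0\|^2\big)^{1/2}\le\kappa\rho .
\end{equation}
When $y_0=0$, this condition does not involve the step sizes. Let
$\WC_\ell(\kappa)$ be the supremum of $\nu$ over all $\kappa$-conditioned
instances, in all Hilbert spaces, with $\sqrt{\sigma\tau}\,\|L\|=\ell$.

The purpose of this paper is to prove (Theorem~\ref{t:main}) that
\begin{equation}\label{e:main}
\lim_{\kappa\to+\infty}\frac{\ln\WC_\ell(\kappa)}{\ln\kappa}
=\frac{\pi}{\arccos\ell}\qquad\text{whenever } 0<\ell<1.
\end{equation}
For instance, the choices $\sigma\tau\|L\|^2=\frac14,\frac12,\frac34$ give the
exponents $3,4,6$. In more detail:
\begin{itemize}
\item If $\ell<1$ and $0<p<\pi/\arccos\ell$, then for every large $\kappa$ there
is a $\kappa$-conditioned instance with two polyhedra, $L=\Id$, and $y_0=0$ whose
first $\kappa^p$ primal iterates are all infeasible (Theorem~\ref{t:lower}). The
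dimension grows with $\kappa$.
\item If $\ell<1$ and $p>\pi/\arccos\ell$, then every $\kappa$-conditioned
instance terminates within $C\kappa^p$ iterations, where $C$ depends only on
$\ell$ and $p$ (Theorem~\ref{t:upper}). Neither polyhedrality nor finite
dimension is needed.
\item If $\ell=1$, then the same polyhedral construction gives arbitrarily large
termination times with $\kappa$ bounded (Theorem~\ref{t:lower}).
\end{itemize}

The closest earlier work concerns the Douglas-Rachford algorithm, which is the
case $L=\Id$ and $\sigma=\tau=1$ of \eqref{e:CP}; see \cite[Section~7.4]{BMS}.
Spingarn \cite{Spingarn} proved finite termination of his method of partial
inverses for strictly feasible systems of linear inequalities. Bauschke, Dao,
Noll, and Phan \cite{BDNP} extended this, in Euclidean spaces and under Slater's
condition, to an affine subspace and a locally polyhedral set, and to a
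horizontal hyperplane and an epigraph. Further sufficient conditions appear in
\cite{BD}, \cite{LFP}, and \cite{PVZ}, and \cite{DDLR} bounds the number of steps
for two cones in the plane. For the Chambolle-Pock algorithm on conic programs,
local linear convergence is studied in \cite{DLY} and \cite{Jiang}, and the
complexity of a restarted variant in \cite{XF}; those results concern approximate
solutions. We are not aware of an earlier determination of the worst-case
termination time of \eqref{e:CP}.

We borrow several ideas. Testing normal cone inequalities on nonnegative
combinations of iterates goes back to \cite{Spingarn} and \cite{BDNP}. Our
counting argument is a weighted variant of Novikoff's proof \cite{Novikoff} of the
$\kappa^2$ bound for the perceptron. The weights exploit the classical fact that
fractional powers of accretive operators are sectorial \cite{Kato}, and the
indices in Section~\ref{s:upper} are selected in the manner of P\'olya peaks.

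Here is the plan. Section~\ref{s:normal} normalizes the iteration, and
Section~\ref{s:lower} constructs the slow polyhedra. Sections~\ref{s:tails} and
\ref{s:frac} provide the two tools for the upper bound, which is proved in
Section~\ref{s:upper}. In Section~\ref{s:final} we deduce \eqref{e:main} and
discuss its scope.

As in \cite{BC}, $P_U$ and $N_U$ denote the projector and the normal cone operator
of $U$. The letter $C$ stands for a positive constant that may change from one
occurrence to the next. It depends only on $\ell$ and on the exponents $\gamma$
and $p$ when these are present.

\section{Normalizing the iteration}\label{s:normal}

The substitution
\begin{equation}\label{e:scale}
(x_n,\bar x,U)\mapsto\sigma^{-1/2}(x_n,\bar x,U),\quad
y_n\mapsto\tau^{-1/2}y_n,\quad
(V,\rho)\mapsto\tau^{1/2}(V,\rho),\quad
L\mapsto\sqrt{\sigma\tau}\,L
\end{equation}
turns \eqref{e:CP} into the same iteration with unit step sizes. It is invertible,
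and it preserves $\ell$, $\nu$, \eqref{e:slater}, and \eqref{e:kappa}. In all
proofs we therefore take
\begin{equation}
\sigma=\tau=1\quad\text{and}\quad\|L\|=\ell.
\end{equation}
Given a sequence $u_n=(x_n,y_n)$ in $X\times Y$, set for $n\ge1$
\begin{equation}\label{e:av}
a_n:=x_{n-1}-L^*y_{n-1}-x_n\quad\text{and}\quad
v_n:=y_{n-1}-y_n+L(2x_n-x_{n-1}).
\end{equation}
By the projection theorem, $u_n$ arises from $u_{n-1}$ by \eqref{e:CP} if and only
if
\begin{equation}\label{e:incl}
x_n\in U,\quad a_n\in N_U(x_n),\quad v_n\in V,\quad y_n\in N_V(v_n).
\end{equation}

\section{Polyhedra with slow termination}\label{s:lower}

In this section,
\begin{equation}\label{e:gammalow}
0<\ell\le1,\quad 0<\gamma<1,\quad\text{and}\quad\cos(\pi\gamma/2)<\ell.
\end{equation}
We first choose the directions of the iterates, and then build the sets around
them.

\begin{lemma}\label{l:vectors}
For every integer $N\ge2$ there exist, in some real Hilbert space, a unit vector
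$e$ and vectors $\xi_0,\dots,\xi_N,\eta_0,\dots,\eta_N$ with $\eta_0=0$ and
$\|\xi_0+e\|=3$ that have the following properties. Set
$\alpha_n:=\xi_n-\ell\eta_n$ and $\beta_n:=\eta_n-\ell\xi_n$. Then, for
$m,n\in\{0,\dots,N\}$:
\begin{enumerate}
\item\label{v1} $\scal{\alpha_m}{\xi_n}<0$ if $1\le n\le m$.
\item\label{v2} $\scal{\eta_m}{\beta_n}<0<\scal{\eta_m}{\xi_n}$ if $m\ge n+2$.
\item\label{v3} $\scal{\alpha_n}{\xi_{n+1}}>0$ and $\scal{\eta_{n+1}}{\beta_n}>0$
if $n<N$.
\item\label{v4} $\scal{\alpha_n}{e}>0$ and $3\|\eta_n\|\le\kappa_N\scal{\eta_n}{e}$,
where
\begin{equation}\label{e:kappaN}
\kappa_N:=CN^{\gamma/2}\ \text{ if }\ell<1,\qquad\kappa_N:=C\ \text{ if }\ell=1.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be the probability measure
$\omega^{\gamma-1}\exp(-\omega)\,d\omega/\Gamma(\gamma)$ on
$\left]0,+\infty\right[$, so that
$\int\exp(\ii k\omega)\,d\mu=(1-\ii k)^{-\gamma}$. View the complex space
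$L^2(\mu)$ as a real Hilbert space, and consider the unit vectors
$f_n(\omega):=\exp(\ii n\omega)$ and $g_n:=\exp(-\ii\pi\gamma/2)f_n$. Then
\begin{subequations}
\begin{align}
F(k)&:=\scal{f_{n+k}}{f_n}=\scal{g_{n+k}}{g_n}=\Real(1-\ii k)^{-\gamma},\\
G(k)&:=\scal{g_{n+k}}{f_n}=\Real\big(\exp(-\ii\pi\gamma/2)(1-\ii k)^{-\gamma}\big).
\end{align}
\end{subequations}
As $k\to+\infty$, we have $k^\gamma F(k)\to\cos(\pi\gamma/2)$ and
$k^\gamma G(k)\to1$. By \eqref{e:gammalow}, there are an integer $k_0\ge1$ and
$c_0\in\left]0,1\right]$, depending only on $\ell$ and $\gamma$, such that
\begin{equation}\label{e:far}
(\forall k>k_0)\quad G(k)>0\quad\text{and}\quad F(k)-\ell G(k)\le-c_0k^{-\gamma}.
\end{equation}
If $\ell<1$, set $\delta:=\delta':=(c_0N^{-\gamma})^{1/2}$. If $\ell=1$, set
$\delta':=1$ and $\delta:=1-\frac12c_0N^{-\gamma}$. In both cases
\begin{equation}\label{e:delta}
0<\delta\le\delta'\le1\quad\text{and}\quad
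0<\delta'^2-\ell\delta\delta'<c_0N^{-\gamma}.
\end{equation}

Adjoin to $L^2(\mu)$ an orthonormal family, orthogonal to $L^2(\mu)$, consisting
of vectors $e$, $e_n$, and $e_{n,k}$, where $n\in\mathbb Z$ and $-1\le k\le k_0$.
Put $c:=(k_0+6)/\ell\ge7$. Define $\xi_0:=e+e_{1,0}-2e_{0,1}$, $\eta_0:=0$, and,
for $n\ge1$,
\begin{subequations}
\begin{align}
\xi_n&:=f_n+\delta'e+\sum_{k=-1}^{k_0}e_{n,k},\\
\eta_n&:=g_n+\delta e+c\Big(e_n+e_{n+1}-e_{n+1,-1}+\sum_{k=0}^{k_0}e_{n-k,k}\Big).
\end{align}
\end{subequations}
Let $\chi(-1):=-1$, let $\chi(k):=1$ for $0\le k\le k_0$, and let $\chi(k):=0$
otherwise. For $m,n\ge1$ and $k:=m-n$,
\begin{subequations}
\begin{align}
\scal{\xi_m}{\xi_n}&=F(k)+\delta'^2+(k_0+2)\mathbf 1_{k=0},\\
\scal{\eta_m}{\xi_n}&=G(k)+\delta\delta'+c\chi(k),\\
\scal{\eta_m}{\eta_n}&=F(k)+\delta^2+c^2\mathbf 1_{k=1}\qquad(k\ge1).
\end{align}
\end{subequations}

Suppose first that $n\ge1$. For $k>k_0$, \ref{v1} and \ref{v2} follow from
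\eqref{e:far} and \eqref{e:delta}, since $k\le N$. For $0\le k\le k_0$, we use
$|F|,|G|\le1$ to get $\scal{\eta_m}{\xi_n}\ge c-1>0$ and
$\scal{\alpha_m}{\xi_n}\le k_0+5-\ell c<0$. If moreover $k\ge2$, then
$\scal{\eta_m}{\beta_n}\le3-\ell c<0$. Item \ref{v3} holds because
\[
\scal{\alpha_n}{\xi_{n+1}}\ge\ell c-3>0\quad\text{and}\quad
\scal{\eta_{n+1}}{\beta_n}\ge c^2-c-3>0.
\]
Now let $n=0$. Here $\alpha_0=\xi_0$ and $\beta_0=-\ell\xi_0$. Thus \ref{v2} and
\ref{v3} follow from $\scal{\xi_0}{\xi_1}=\delta'+1$,
$\scal{\eta_1}{\xi_0}=\delta-c$, and $\scal{\eta_m}{\xi_0}=\delta$ for $m\ge2$.

Finally, $\scal{\alpha_0}{e}=1$, and for $n\ge1$ we have
$\scal{\alpha_n}{e}=\delta'-\ell\delta>0$, $\scal{\eta_n}{e}=\delta$, and
$\|\eta_n\|\le C$. This gives \ref{v4}.
\end{proof}

\begin{theorem}[lower bound]\label{t:lower}
Assume \eqref{e:gammalow}, let $\sigma,\tau>0$ satisfy $\sigma\tau=\ell^2$, and
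let $N\ge2$. Then there is a $\kappa_N$-conditioned instance, with $\kappa_N$ as
in \eqref{e:kappaN}, such that:
\begin{enumerate}
\item $X=Y$ has dimension at most $2N+2$, $L=\Id$, and $y_0=0$.
\item Each of $U$ and $V$ is an intersection of $N$ halfspaces.
\item $x_n\notin Z$ for $0\le n\le N-2$. In particular, $\nu\ge N-1$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{e:scale}, it suffices to treat $\sigma=\tau=1$ and $L=\ell\Id$. Let
$X=Y$ be the span of the vectors in Lemma~\ref{l:vectors}. For $\varepsilon>0$,
set
\begin{equation}\label{e:orbit}
(x_n,y_n):=\varepsilon^n(\xi_n,\eta_n)\qquad(0\le n\le N),
\end{equation}
define $a_m$ and $v_m$ by \eqref{e:av}, and put
\begin{equation}
U:=\bigcap_{m=1}^N\{x\mid\scal{a_m}{x-x_m}\le0\},\qquad
V:=\bigcap_{m=1}^N\{v\mid\scal{y_m}{v-v_m}\le0\}.
\end{equation}
We keep $N$ fixed and show that every sufficiently small $\varepsilon$ works.

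We have $a_m=\varepsilon^{m-1}(\alpha_{m-1}+O(\varepsilon))$ and
$v_m=\varepsilon^{m-1}(\beta_{m-1}+O(\varepsilon))$. Hence, for
$m,n\in\{1,\dots,N\}$,
\begin{subequations}
\begin{align}
\scal{a_m}{x_n-x_m}&=\begin{cases}
\varepsilon^{m+n-1}\big(\scal{\alpha_{m-1}}{\xi_n}+O(\varepsilon)\big),&n<m;\\
\varepsilon^{2m-1}\big(-\scal{\alpha_{m-1}}{\xi_m}+O(\varepsilon)\big),&n>m,
\end{cases}\\
\scal{y_m}{v_n-v_m}&=\begin{cases}
\varepsilon^{m+n-1}\big(\scal{\eta_m}{\beta_{n-1}}+O(\varepsilon)\big),&n<m;\\
\varepsilon^{2m-1}\big(-\scal{\eta_m}{\beta_{m-1}}+O(\varepsilon)\big),&n>m.
\end{cases}
\end{align}
\end{subequations}
By Lemma~\ref{l:vectors}\ref{v1}--\ref{v3}, these finitely many numbers are all
negative for small $\varepsilon$. Thus \eqref{e:incl} holds for $1\le n\le N$, and
\eqref{e:orbit} is the beginning of a Chambolle-Pock sequence. For
$0\le n\le N-2$, Lemma~\ref{l:vectors}\ref{v2} gives
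\[
\scal{y_N}{Lx_n-v_N}=\varepsilon^{N+n}\big(\ell\scal{\eta_N}{\xi_n}+O(\varepsilon)\big)>0,
\]
so $Lx_n\notin V$.

It remains to check the conditioning. Set $\bar x:=-e$ and $\rho:=3\ell/\kappa_N$.
By Lemma~\ref{l:vectors}\ref{v4},
$\scal{a_m}{\bar x-x_m}=\varepsilon^{m-1}(-\scal{\alpha_{m-1}}{e}+O(\varepsilon))<0$,
so $\bar x\in U$. If $\|h\|\le\rho$, then Lemma~\ref{l:vectors}\ref{v3} and
\ref{v4} yield
\[
\scal{y_m}{L\bar x+h}\le\varepsilon^m\big(\rho\|\eta_m\|-\ell\scal{\eta_m}{e}\big)
\le0<\scal{y_m}{v_m}.
\]
Hence \eqref{e:slater} holds, and $\|L\|\,\|x_0-\bar x\|=3\ell=\kappa_N\rho$.
\end{proof}

\section{The tails of the dual sequence}\label{s:tails}

In Sections~\ref{s:tails}--\ref{s:upper} we assume that $0<\ell<1$, and
$u_n=(x_n,y_n)$ is the sequence generated on a $\kappa$-conditioned instance. We
use the usual preconditioner (see \cite{BCLN} and \cite[Section~7]{BMS})
\begin{equation}
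\bM:=\begin{bmatrix}\Id&-L^*\\-L&\Id\end{bmatrix},\qquad
\|u\|_\bM^2:=\scal{u}{\bM u}.
\end{equation}
For $u=(x,y)$ we have $\sqrt{1-\ell}\,\|u\|\le\|u\|_\bM\le\|x\|+\|y\|$. The
following is a version of the standard Fej\'er inequality.

\begin{lemma}\label{l:fejer}
Let $m\ge1$, $x\in U$, and $v\in V$. Then
\begin{equation}\label{e:fejer}
\|u_m-(x,0)\|_\bM^2\le\|u_{m-1}-(x,0)\|_\bM^2+2\scal{y_m}{Lx-v}.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{e:av}, $\bM(u_{m-1}-u_m)=(a_m+L^*y_m,v_m-Lx_m)$. So \eqref{e:incl} gives
\[
\scal{\bM(u_{m-1}-u_m)}{u_m-(x,0)}=\scal{a_m}{x_m-x}+\scal{y_m}{v_m-Lx}
\ge\scal{y_m}{v-Lx}.
\]
Now expand $\|(u_{m-1}-u_m)+(u_m-(x,0))\|_\bM^2$.
\end{proof}

Set $\bar u:=(\bar x,0)$. Taking $x=\bar x$ in \eqref{e:fejer} and optimizing over
$v$ in the ball from \eqref{e:slater}, we get
\begin{equation}\label{e:slaterfejer}
2\rho\|y_m\|\le\|u_{m-1}-\bar u\|_\bM^2-\|u_m-\bar u\|_\bM^2 .
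\end{equation}
Consequently, the \emph{tails}
\begin{equation}
t_n:=\sum_{m\ge n}\|y_m\|
\end{equation}
are finite. For $n\ge1$ we have $x_n\in U$. Since $P_U$ and $\Id-P_U$ are
nonexpansive, it follows that
\begin{equation}\label{e:steps}
(\forall n\ge1)\quad\|x_{n+1}-x_n\|\le\|y_n\|\quad\text{and}\quad\|a_{n+1}\|\le\|y_n\|.
\end{equation}
Therefore $u_n$ converges strongly to a point $(z,0)$. Moreover $v_n\to Lz$, so
$z\in Z$. After translating $U$, $\bar x$, and all $x_n$ by $-z$, and $V$ by
$-Lz$, we may assume from now on that
\begin{equation}
z=0.
\end{equation}
By Lemma~\ref{l:fejer} with $(x,v)=(0,0)$, the numbers $r_n:=\|u_n\|_\bM$ are
nonincreasing. By \eqref{e:steps} and \eqref{e:av},
\begin{equation}\label{e:basic}
(\forall n\ge1)\quad\|u_n\|\le2t_n,\quad r_n\le2t_n,\quad
\|x_{n+1}\|+\|v_n\|\le Cr_{n-1}.
\end{equation}
In particular, $\nu\le n$ whenever $n\ge1$ and $t_n=0$.

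\begin{proposition}\label{p:tails}
The tails have the following properties:
\begin{enumerate}
\item\label{t1} $t_{n+k}\le C\kappa\exp\big(-k/(C\kappa)\big)\,t_n$ for $n\ge1$ and
$k\ge0$.
\item\label{t2} $\|u_{n+k}\|\le Ct_n/(k+1)$ for $n\ge1$ and $k\ge0$.
\item\label{t3} There are $e\in X\times Y$ with $\|e\|\le C\kappa$ and an integer
$n_0$ with $2\le n_0\le C\kappa\ln(2\kappa)$ such that $\scal{u_n}{e}\ge t_n$ for
all $n\ge n_0$.
\item\label{t4} $\scal{a_{m+1}}{x_n}+\scal{y_m}{v_{n+1}}\le Ct_mt_{m-1}$ for
$m\ge2$ and $n\ge1$.
\end{enumerate}
\end{proposition}
\begin{proof}
We start with two auxiliary estimates. By \eqref{e:slaterfejer} and
\eqref{e:kappa}, $\|\bar x\|=\|\bar u\|_\bM\le\|u_0-\bar u\|_\bM\le C\kappa\rho$.
Hence $r_0\le C\kappa\rho$. Summing \eqref{e:slaterfejer} over $m>n$ gives
$2\rho t_{n+1}\le r_n(r_n+2\|\bar u\|_\bM)\le C\kappa\rho r_n$. Since
$\|y_n\|\le Cr_n$, we obtain
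\begin{equation}\label{e:tr}
t_n\le C\kappa r_n.
\end{equation}
Next, put $h_k:=y_k-Lx_k$ and $s_k:=\sum_{m>k}y_m$. For $k\ge1$ we have
$Lx_k-v_k=h_k-h_{k-1}$. Apply \eqref{e:fejer} with $(x,v)=(x_k,v_k)$ and sum over
$m>k$. Because $u_m\to0$, the result is
\begin{align*}
\|x_k\|^2&\le\|y_k\|^2+2\scal{s_k}{h_k-h_{k-1}}\\
&=\scal{y_k}{y_k+2h_{k-1}}+2\scal{s_k}{h_k}-2\scal{s_{k-1}}{h_{k-1}}.
\end{align*}
We sum this over $k>n$. The last two terms telescope, $\|s_n\|\le t_n$, and
$\|y_k\|+\|h_k\|\le Cr_n$ for $k\ge n$. Thus $\sum_{k>n}\|x_k\|^2\le Cr_nt_n$.
The same bound holds for $\sum_{k>n}\|y_k\|^2$. Since $(r_n)$ is nonincreasing,
we arrive at
\begin{equation}\label{e:virial}
(\forall n\ge1)(\forall k\ge1)\quad k\,r_{n+k}^2\le Cr_nt_n .
\end{equation}

\ref{t1}: By \eqref{e:tr} and \eqref{e:virial}, $r_{n+k}\le r_n/2$ as soon as
$k\ge C\kappa$. Hence
\begin{equation}\label{e:linear}
r_{n+k}\le2\exp\big(-k/(C\kappa)\big)r_n\qquad(n\ge1,\ k\ge0).
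\end{equation}
Combine this with \eqref{e:tr} and \eqref{e:basic}.

\ref{t2}: Set $b_j:=2^jr_{n+2^j-1}$. Then $b_0\le2t_n$. Applying \eqref{e:virial}
at the index $n+2^j-1$ with $k=2^j$ gives $b_{j+1}^2\le Cb_jt_n$. By induction,
$b_j\le\max\{2,C\}t_n$ for all $j$. If $2^j\le k+1<2^{j+1}$, then
$r_{n+k}\le2^{-j}b_j\le2b_j/(k+1)$.

\ref{t3}: By \eqref{e:basic}, \eqref{e:linear}, and $r_1\le C\kappa\rho$, there is
an $n_0$ of the stated size such that $\|x_{m+1}\|+\|v_m\|\le\rho/2$ for all
$m\ge n_0$. For these $m$, we deduce from \eqref{e:incl}, \eqref{e:slater}, and
\eqref{e:steps} that
\begin{align*}
\scal{x_m-x_{m+1}}{-\bar x}&=-\scal{a_{m+1}}{\bar x}-\scal{y_m}{L\bar x}\\
&\ge-\scal{a_{m+1}}{x_{m+1}}-\scal{y_m}{v_m}+\rho\|y_m\|\ge\tfrac12\rho\|y_m\|.
\end{align*}
Sum over $m\ge n$ and take $e:=(-2\bar x/\rho,0)$.

\ref{t4}: By \eqref{e:incl}, the left side is at most
$\scal{a_{m+1}}{x_{m+1}}+\scal{y_m}{v_m}$. By \eqref{e:steps} and \eqref{e:basic},
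this is at most $C\|y_m\|r_{m-1}\le Ct_mt_{m-1}$.
\end{proof}

\section{A fractional norm}\label{s:frac}

In this section and the next, the inequality in \eqref{e:gammalow} is reversed:
\begin{equation}\label{e:gammaup}
0<\gamma<1\quad\text{and}\quad\cos(\pi\gamma/2)>\ell.
\end{equation}
Write $(1-\zeta)^{-\gamma}=\sum_{k\ge0}\varphi_k\zeta^k$ for $|\zeta|<1$. Then
$\varphi_0=1$ and $0<\varphi_k\le1$. The boundary function
$\varphi(\omega):=(1-\exp(\ii\omega))^{-\gamma}$ is integrable on $[-\pi,\pi]$.
Because $1-\exp(\ii\omega)$ has nonnegative real part and modulus
$2|\sin(\omega/2)|$, we have
\begin{equation}\label{e:phi}
\Real\varphi\ge\cos(\pi\gamma/2)\,|\varphi|\quad\text{and}\quad
|\varphi(\omega)|\ge\max\{\tfrac12,|\omega|^{-\gamma}\}.
\end{equation}
The $k$th Fourier coefficient of $\varphi$ is $\varphi_k$ for $k\ge0$ and $0$ for
$k<0$. This follows by dominated convergence, since $|1-\zeta|\le2|1-r\zeta|$ for
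$|\zeta|=1$ and $0<r<1$.

Let $H$ be a real Hilbert space and let $J\ge1$. For $\bp=(p_1,\dots,p_J)\in H^J$,
set $\widehat\bp(\omega):=\sum_j\exp(\ii j\omega)p_j$, a vector in the
complexification of $H$. Define
\begin{equation}
\tn{\bp}^2:=\frac1{2\pi}\int_{-\pi}^{\pi}|\varphi|\,\|\widehat\bp\|^2\,d\omega
\quad\text{and}\quad
[\bp,\bq]:=\sum_{1\le i\le j\le J}\varphi_{j-i}\scal{p_j}{q_i}.
\end{equation}
Then $\tn{\cdot}$ is a Hilbert norm on $H^J$. Its square is additive over
orthogonal decompositions of $H$, and $\tn{L\bp}\le\ell\tn{\bp}$ when $L$ acts
entrywise.

\begin{lemma}\label{l:frac}
Let $\bp,\bq\in H^J$. Then:
\begin{enumerate}
\item\label{f1} $|[\bp,\bq]|\le\tn{\bp}\,\tn{\bq}$ and
$[\bp,\bp]\ge\cos(\pi\gamma/2)\tn{\bp}^2$.
\item\label{f2} $\frac12\sum_i\|p_i\|^2\le\tn{\bp}^2\le C\big(\sum_i\|p_i\|\big)^2$.
\item\label{f3} If $e\in H$ and $\scal{p_i}{e}\ge1$ for all $i$, then
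$J^{1+\gamma}\le4\pi\|e\|^2\tn{\bp}^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
\ref{f1}: With the complex inner product linear in its first argument,
$[\bp,\bq]=\frac1{2\pi}\int\varphi\,\scal{\widehat\bq}{\widehat\bp}\,d\omega$.
Apply the Cauchy-Schwarz inequality and \eqref{e:phi}.

\ref{f2}: The left inequality follows from \eqref{e:phi} and Parseval's identity,
and the right one from the integrability of $\varphi$.

\ref{f3}: If $|\omega|\le1/J$, then $|\varphi(\omega)|\ge J^\gamma$ and
$\|e\|\,\|\widehat\bp(\omega)\|\ge\sum_j\cos(j\omega)\scal{p_j}{e}\ge J/2$.
Integrate over these $\omega$.
\end{proof}

The next result is where the threshold $\cos(\pi\gamma/2)=\ell$ enters the upper
bound.

\begin{proposition}\label{p:key}
Let $\bw,\bw^+\in(X\times Y)^J$ have entries $w_i=(\xi_i,\eta_i)$ and
$w_i^+=(\xi_i^+,\eta_i^+)$. In analogy with \eqref{e:av}, set
\[
\alpha_i:=\xi_i-L^*\eta_i-\xi_i^+\quad\text{and}\quad
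\beta_i:=\eta_i-\eta_i^++L(2\xi_i^+-\xi_i).
\]
Suppose that $\varepsilon\ge0$ and that
\begin{equation}\label{e:obtuse}
\scal{\alpha_j}{\xi_i}+\scal{\eta_j}{\beta_i}\le\varepsilon\quad\text{whenever }i<j.
\end{equation}
Then, for every $s\in\left[0,1\right[$,
\begin{equation}
\tn{\bw}^2\le C\Big(\sum_{i=1}^J\|w_i\|^2+\frac{\tn{\bw^+-s\bw}^2}{(1-s)^2}
+\frac{J^2\varepsilon}{1-s}\Big).
\end{equation}
\end{proposition}
\begin{proof}
Let $\bd:=(\bw^+-s\bw)/(1-s)$ have entries $d_i=(f_i,g_i)$. Then
\[
\alpha_i=(1-s)(\xi_i-f_i)-L^*\eta_i\quad\text{and}\quad
\beta_i=(1-s)(\eta_i-2L\xi_i+2Lf_i-g_i)+L\xi_i.
\]
Hence the numbers
$E_{ji}:=\big(\scal{\alpha_j}{\xi_i}+\scal{\eta_j}{\beta_i}\big)/(1-s)$ satisfy
\[
E_{ji}=\scal{\xi_j}{\xi_i}+\scal{\eta_j}{\eta_i}-2\scal{\eta_j}{L\xi_i}
-\scal{f_j}{\xi_i}+\scal{\eta_j}{2Lf_i-g_i}.
\]
Put $E:=\sum_{i\le j}\varphi_{j-i}E_{ji}$. Lemma~\ref{l:frac}\ref{f1} and the
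inequality $2\tn{(\xi_i)}\,\tn{(\eta_i)}\le\tn{\bw}^2$ give
\[
E\ge\big(\cos(\pi\gamma/2)-\ell\big)\tn{\bw}^2-4\tn{\bd}\,\tn{\bw}.
\]
On the diagonal,
$E_{ii}\le2\|w_i\|^2+4\|d_i\|\|w_i\|\le4\|w_i\|^2+2\|d_i\|^2$. So
\eqref{e:obtuse} and Lemma~\ref{l:frac}\ref{f2} give
\[
E\le4\sum_i\|w_i\|^2+4\tn{\bd}^2+J^2\varepsilon/(1-s).
\]
Compare the two bounds, and absorb the term $4\tn{\bd}\,\tn{\bw}$ by
\eqref{e:gammaup} and Young's inequality.
\end{proof}

\section{The upper bound}\label{s:upper}

In Section~\ref{s:lower}, each iterate is much smaller than its predecessor, and
Proposition~\ref{p:key} with $s=0$ limits how often this can happen. A general
sequence may decay slowly or irregularly. We shall select many places with nearly
the same rate of decay, and then average around them.

\begin{theorem}[upper bound]\label{t:upper}
Let $0<\ell<1$ and $p>\pi/\arccos\ell$. There is a constant $C$, depending only on
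$\ell$ and $p$, such that $\WC_\ell(\kappa)\le C\kappa^p$ for all $\kappa\ge1$.
\end{theorem}
\begin{proof}
Fix $\gamma$ with $2/p<\gamma<\frac2\pi\arccos\ell$, so that \eqref{e:gammaup}
holds. Let $N\ge\kappa^2$ be an integer with $t_N>0$. We assume throughout that
$N$ exceeds a sufficiently large constant depending only on $\ell$ and $\gamma$.
Set
\begin{equation}
b:=\lceil\ln N\rceil^2\quad\text{and}\quad q:=b^4.
\end{equation}
We claim that
\begin{equation}\label{e:goal}
N\le Cb^{9+2/\gamma}\kappa^{2/\gamma}.
\end{equation}
Since $2<2/\gamma<p$, the claim implies that every $n$ with $t_n>0$ is at most
$C\kappa^p$. The theorem then follows from \eqref{e:basic}.

\medskip\noindent\emph{Step 1: Selecting peaks.}
Let $e$ and $n_0$ be as in Proposition~\ref{p:tails}\ref{t3}. Because
$\kappa\le\sqrt N$, we have $n_0\le N/2$. Put $m_1:=n_0$. As long as $m_i<N$, let
$D_i$ maximize $d\mapsto d^q\,t_{m_i+d}$ over the positive integers, and set
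\[
n_i:=m_i+D_i\quad\text{and}\quad m_{i+1}:=m_i+2D_i.
\]
The maximum exists by Proposition~\ref{p:tails}\ref{t1}. It is positive because
$t_{m_i+1}\ge t_N>0$; hence $t_{n_i}>0$. The construction stops after at most $N$
rounds, and $\sum_iD_i\ge N/4$. By maximality,
\begin{equation}\label{e:peak}
t_{n_i+j}\le(1+j/D_i)^{-q}\,t_{n_i}\quad\text{for all integers }j>-D_i.
\end{equation}
Taking $j=D_i$ gives $t_{m_{i+1}}\le2^{-q}t_{n_i}$. Taking
$j=-\lfloor D_i/2\rfloor$ and using Proposition~\ref{p:tails}\ref{t1} gives
$1\le2^qC\kappa\exp(-\lfloor D_i/2\rfloor/(C\kappa))$. Hence
$D_i\le C\kappa q\le N$.

At most $qb$ intervals of the form $[D,\exp(1/q)D]$, with $1\le D\le N$, suffice to
cover $[1,N]$. For one of them, the $D_i$ that it contains add up to at least
$N/(4qb)$. Keep only the corresponding indices, and renumber them $1,\dots,J$ in
increasing order. Then
\begin{equation}\label{e:count}
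1\le J\le N,\qquad D\le D_i\le\exp(1/q)D\le2D,\qquad N\le8b^5JD.
\end{equation}
If $i<i'$ and $m\ge n_{i'}-D/2$, then $m-1\ge m_{i'}$, and so
$t_{m-1}\le2^{-q}t_{n_i}$. Proposition~\ref{p:tails}\ref{t4} therefore yields
\begin{equation}\label{e:cross}
\scal{a_{m+1}}{x_n}+\scal{y_m}{v_{n+1}}\le C2^{-q}\,t_m\,t_{n_i}
\qquad(i<i',\ m\ge n_{i'}-D/2,\ n\ge1).
\end{equation}

\medskip\noindent\emph{Step 2: The case $D\le b^3$.}
By \eqref{e:peak},
$t_{n_i+1}/t_{n_i}\le2^{-q/D_i}\le2^{-b/2}\le1/N$. Set
$w_i:=u_{n_i}/t_{n_i}$ and $w_i^+:=u_{n_i+1}/t_{n_i}$. Then $\|w_i\|\le2$ and
$\|w_i^+\|\le2/N$, so $\tn{\bw^+}\le C$ by Lemma~\ref{l:frac}\ref{f2}. By
\eqref{e:cross}, condition \eqref{e:obtuse} holds with
$\varepsilon=C2^{-q}\le N^{-2}$. Proposition~\ref{p:key} with $s=0$ gives
$\tn{\bw}^2\le CJ$. Since $\scal{w_i}{e}\ge1$, Lemma~\ref{l:frac}\ref{f3} yields
$J^\gamma\le C\kappa^2$. Together with \eqref{e:count}, this proves
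\eqref{e:goal} in the present case.

\medskip\noindent\emph{Step 3: Rescaling when $D>b^3$.}
For the rest of the proof let $D>b^3$, and set
\begin{equation}
W:=\lceil D/q\rceil\quad\text{and}\quad s:=\exp(-q/D).
\end{equation}
From $W-1<D/q\le W$ and $W/D\le1/q+1/D\le2/b^3$, we get
\begin{equation}\label{e:sW}
1-s\ge\frac1{2W},\qquad s^{W-1}\ge\frac13,\qquad
\frac{4bW}{D}\le\frac8{b^2}\le\frac12,\qquad W\le N.
\end{equation}
Let $|j|\le4bW$. Then $qj^2/D_i^2\le64$ and $|qj/D_i-qj/D|\le|j|/D\le1$. Since
$\ln(1+\theta)\ge\theta-\theta^2$ for $|\theta|\le\frac12$, inequality
\eqref{e:peak} implies
\begin{equation}\label{e:profile}
t_{n_i+j}\le Cs^jt_{n_i}\qquad(|j|\le4bW).
\end{equation}
All the indices $n_i+j$ that occur here exceed $m_i\ge n_0$. Define
\begin{equation}
\bz_j:=\big(s^{-j}u_{n_i+j}/t_{n_i}\big)_{1\le i\le J}\in(X\times Y)^J
\qquad(|j|\le3bW).
\end{equation}
By Proposition~\ref{p:tails}\ref{t2}, \eqref{e:profile}, and \eqref{e:sW}, we have
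$\|u_{n_i+j}\|\le Ct_{n_i+j-W+1}/W\le Cs^jt_{n_i}/W$. Thus
\begin{equation}\label{e:entries}
\text{every entry of every $\bz_j$ has norm at most $C/W$.}
\end{equation}

Let $(\lambda_j)$ be a probability vector supported in $-3bW\le j<3bW$, and set
\begin{equation}\label{e:comb}
\bw:=\sum_j\lambda_j\bz_j\quad\text{and}\quad\bw':=\sum_j\lambda_j\bz_{j+1}.
\end{equation}
We apply Proposition~\ref{p:key} to $\bw$ and $\bw^+:=s\bw'$. In its notation,
\[
(\xi_i,\eta_i,\alpha_i,\beta_i)=\sum_j\frac{\lambda_js^{-j}}{t_{n_i}}
\big(x_{n_i+j},\,y_{n_i+j},\,a_{n_i+j+1},\,v_{n_i+j+1}\big).
\]
By \eqref{e:sW}, $s^{-j}\le\exp(8b^2)$ in this sum. For $i<i'$, it now follows
from \eqref{e:cross} and \eqref{e:profile} that
\[
\scal{\alpha_{i'}}{\xi_i}+\scal{\eta_{i'}}{\beta_i}
\le C2^{-q}\sum_{j,j'}\lambda_j\lambda_{j'}\,s^{-j}\,
\frac{s^{-j'}t_{n_{i'}+j'}}{t_{n_{i'}}}
\le C2^{-q}\exp(8b^2)\le N^{-4}.
\]
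So \eqref{e:obtuse} holds with $\varepsilon=N^{-4}$, and
$J^2\varepsilon/(1-s)\le2J/W^2$ because $J,W\le N$. In view of \eqref{e:sW} and
\eqref{e:entries}, Proposition~\ref{p:key} shows that every pair of the form
\eqref{e:comb} satisfies
\begin{equation}\label{e:star}
\tn{\bw}^2\le C\big(J/W^2+W^2\tn{\bw'-\bw}^2\big).
\end{equation}

\medskip\noindent\emph{Step 4: Averaging.}
Set $\bz_j^0:=\bz_j$. For $1\le k\le b$ and $|j|\le(3b-k)W$, set
\[
\bz_j^{k}:=\frac1{2W}\sum_{h=-W}^{W-1}\bz^{k-1}_{j+h}.
\]
For $0\le k\le b$, let $\Phi_k$ be the maximum of $\tn{\bz_j^k}^2$ over
$|j|\le(3b-k)W$. We show that
\begin{equation}\label{e:Phib}
\Phi_b\le CJ/W^2.
\end{equation}
Fix $k<b$, and choose $j$ such that $\bar\bz:=\bz_j^{k+1}$ satisfies
$\tn{\bar\bz}^2=\Phi_{k+1}$. Since $\tn{\cdot}$ is a Hilbert norm,
\[
\frac1{2W}\sum_{h=-W}^{W-1}\tn{\bz^k_{j+h}-\bar\bz}^2\le\Phi_k-\Phi_{k+1}.
\]
With $\Delta:=(\Phi_k-\Phi_{k+1})^{1/2}$, the Cauchy-Schwarz inequality gives
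\begin{equation}\label{e:var}
\sum_{h=-W}^{W-1}\tn{\bz^k_{j+h}-\bar\bz}\le2W\Delta.
\end{equation}
The vectors
\[
\bw:=\frac1{W^2}\sum_{h=0}^{W-1}\sum_{h'=1}^{W}\bz^k_{j+h-h'}\quad\text{and}\quad
\bw':=\frac1{W^2}\sum_{h=0}^{W-1}\sum_{h'=1}^{W}\bz^k_{j+h-h'+1}
\]
form a pair as in \eqref{e:comb}. In the sum defining $\bw$, each value of $h-h'$
occurs at most $W$ times. Furthermore,
$\bw'-\bw=W^{-2}\sum_{h=0}^{W-1}(\bz^k_{j+h}-\bz^k_{j+h-W})$. Hence \eqref{e:var}
yields
\[
\tn{\bw-\bar\bz}\le2\Delta\quad\text{and}\quad W\tn{\bw'-\bw}\le2\Delta.
\]
Inserting this into \eqref{e:star}, we find a constant $C_1$, depending only on
$\ell$ and $\gamma$, such that
\[
\Phi_{k+1}\le2\tn{\bw}^2+8\Delta^2\le C_1\big(J/W^2+\Phi_k-\Phi_{k+1}\big).
\]
Rearranging gives
\[
\Phi_{k+1}-\frac{C_1J}{W^2}\le\frac{C_1}{1+C_1}\Big(\Phi_k-\frac{C_1J}{W^2}\Big).
\]
By \eqref{e:entries} and Lemma~\ref{l:frac}\ref{f2},
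$\Phi_0\le CJ^2/W^2\le CNJ/W^2$. Since $(C_1/(1+C_1))^b\le1/N$, we obtain
\eqref{e:Phib}.

\medskip\noindent\emph{Step 5: Counting.}
We have $\bz_j^b=\sum_h\mu_h\bz_{j+h}$, where $(\mu_h)$ is a probability vector on
$-bW\le h<bW$ that does not depend on $j$. Divide this range into $2b$ blocks of
$W$ consecutive integers. Some block $\{h_0-W+1,\dots,h_0\}$ has mass at least
$1/(2b)$.

By Proposition~\ref{p:tails}\ref{t3}, the inner product of $e$ with the $i$th
entry of $\bz_j$ is at least $s^{-j}t_{n_i+j}/t_{n_i}$. This number is always
nonnegative, and it is at least $s^{W-1}\ge1/3$ when $-W<j\le0$. Consequently, the
inner product of $e$ with each entry of $\bz^b_{-h_0}$ is at least $1/(6b)$.
Lemma~\ref{l:frac}\ref{f3}, applied with $6be$, and \eqref{e:Phib} now give
\[
J^{1+\gamma}\le Cb^2\kappa^2\,\Phi_b\le Cb^2\kappa^2J/W^2 .
\]
Thus $J\le C(b\kappa/W)^{2/\gamma}$. Because $2/\gamma\ge1$, it follows that
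$JD\le qJW\le Cb^4(b\kappa)^{2/\gamma}$. Combining this with \eqref{e:count}
proves \eqref{e:goal}.
\end{proof}

\section{The exact exponent}\label{s:final}

\begin{theorem}\label{t:main}
The worst-case termination time behaves as follows:
\begin{enumerate}
\item\label{m1} If $0<\ell<1$, then $\WC_\ell(\kappa)$ is finite for every
$\kappa\ge1$, and $\WC_\ell(\kappa)=\kappa^{\pi/\arccos\ell+o(1)}$ as
$\kappa\to+\infty$.
\item\label{m2} $\WC_1(\kappa)=+\infty$ for all sufficiently large $\kappa$.
\end{enumerate}
Both statements remain true if the supremum is restricted to polyhedra in
Euclidean spaces with $L=\Id$ and $y_0=0$, and also if $\nu$ is replaced by the
first index $n$ with $x_n\in Z$.
\end{theorem}
\begin{proof}
\ref{m1}: Finiteness and the upper estimate follow from Theorem~\ref{t:upper}. Let
$\frac2\pi\arccos\ell<\gamma<1$. For large $\kappa$, apply Theorem~\ref{t:lower}
with $N:=\lfloor(\kappa/C)^{2/\gamma}\rfloor$, where $C$ is the constant in
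\eqref{e:kappaN}. This gives $\WC_\ell(\kappa)\ge N-1$, and so
$\liminf_{\kappa\to+\infty}\ln\WC_\ell(\kappa)/\ln\kappa\ge2/\gamma$. Let $\gamma$
decrease to $\frac2\pi\arccos\ell$.

\ref{m2}: Apply Theorem~\ref{t:lower} with $\ell=1$, $\gamma=\frac12$, and
arbitrary $N$.

The last assertion holds because the instances in Theorem~\ref{t:lower} are of the
stated kind and have $x_n\notin Z$ for $n\le N-2$.
\end{proof}

\begin{remark}[smaller steps can terminate much sooner]
The instances in Theorem~\ref{t:lower} have $y_0=0$, so they remain
$\kappa_N$-conditioned when the step sizes are changed. Hence there are problems
that take $\kappa^{6-o(1)}$ iterations with $\sigma\tau=\frac34$, but at most
$\kappa^{3+o(1)}$ iterations with $\sigma\tau=\frac14$. Similarly, the instances
on which the Douglas-Rachford algorithm needs at least $N-1$ iterations are
solved, for each fixed $\sigma\tau<1$, in a number of iterations that is bounded
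independently of $N$.
\end{remark}

\begin{remark}[several constraints]
Theorem~\ref{t:upper} applies to the product space formulation in
\cite[Section~10]{BMS}. Suppose that $\bar x\in U$ and that, for $1\le j\le m$,
the closed convex set $V_j$ contains the ball of radius $\rho$ about $L_j\bar x$.
Then \eqref{e:slater} holds for $Lx:=(L_1x,\dots,L_mx)$ and
$V:=V_1\times\dots\times V_m$. The number of constraints enters the bound only
through $\|L\|$.
\end{remark}

In \cite[Theorem~9.1]{BMS}, the conclusion $K=\{0\}$ is also derived from each of
the conditions $V\cap\inte LU\neq\varnothing$ and $0\in\inte\overline{V-LU}$.
Neither of them can replace \eqref{e:slater} here.

\begin{example}
Let $X=Y=U=\RR$, $V=\{0\}$, $\sigma=\tau=1$, and $L=\ell\Id$ with $0<\ell<1$.
Both conditions hold. The iteration is linear, with matrix
\[
\begin{bmatrix}1&-\ell\\ \ell&1-2\ell^2\end{bmatrix},
\]
whose determinant is $1-\ell^2\neq0$. Hence $\nu=+\infty$ unless
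$(x_0,y_0)=(0,0)$.
\end{example}

\begin{remark}[scope]
Our results concern exact termination in exact arithmetic. Approximate solutions
are reached much earlier, as \eqref{e:linear} shows. We have not determined
whether the $o(1)$ in Theorem~\ref{t:main} can be removed, nor what the exponent
is in a fixed dimension.
\end{remark}

\end{document}
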